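# Contrast subspaces in pure noise: a sharp threshold for spurious explanations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what contrast subspace mining returns when the two classes do not differ. Let a query and two classes of $n$ and $n^{1+o(1)}$ objects have $d$ independent coordinates, all with one density of bounded variation and finite fourth moment. Estimate likelihoods by the Gaussian kernel with Silverman's bandwidth. We give a variational formula for a constant $\lambda^*\ge0$ with the following property as $n\to\infty$. If $\liminf \ln n/d^2>\lambda^*$, all reported likelihood contrasts tend to 1. If $\limsup\ln n/d^2<\lambda^*$, the top-$k$ contrasts are exponentially large in $d$. For uniform data on $[0,1]^d$ we find $\lambda^*\approx0.0441$. On such data, mining needs $\exp((\lambda^*+o(1))d^2)$ objects, although $d^{O(d)}$ suffice for any subspace named in advance. For uniform data we also prove a Poisson law for the top contrasts when $\ln n$ is proportional to $d^2$, and show that the quadratic exponent disappears exactly when the bandwidth is multiplied by at least $\sqrt{6/\pi}$.

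**Keywords** Contrast subspace · Kernel density estimation · Spurious discovery · Sharp threshold

## 1 Introduction

Suppose an auditor compares one transaction with a file of fraudulent transactions and a file of honest ones. Her software finds a set of attributes in which the transaction is a thousand times more likely to be fraudulent than honest. Before acting, she should ask: "Would I have seen this if the two files had come from the same source?"

Duan et al. [7] introduced such sets of attributes as *contrast subspaces*. They score a subspace by a ratio of two kernel density estimates and read the score as a Bayes factor. In their experiments, many objects have a strong contrast subspace for their own class and another for the opposite class. We determine when this happens in data with independent, identically distributed coordinates and no class structure at all.

**Challenges:** First, the score is maximized over $2^d-1$ dependent subspaces, so the typical behavior of one estimate does not decide the answer. Second, the bandwidth varies with the subspace and with the data. Third, the minimum likelihood threshold discards some subspaces, and which ones it discards is itself random.

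**Our contributions:** In the model of Sect. 3.1, we prove the following.

- Spurious contrast has a sharp threshold at $\ln n=\lambda^*d^2$, and we characterize when $\lambda^*>0$ (Theorem 1). Below the threshold, the result holds however slowly $n$ tends to infinity.
- When $\ln n/d^2\to\lambda>0$, we find the exact exponential rate of the top contrast. With a positive likelihood threshold, at most countably many $\lambda$ are excluded (Theorem 2).
- Without a likelihood threshold, $\lambda^*>0$ for every density of the model that is positive exactly on an interval, whenever the bandwidth is a fixed multiple $b<\sqrt{6/\pi}$ of Silverman's. The uniform density shows that this constant is best possible (Theorem 3).
- For uniform data with $\ln n$ proportional to $d^2$ and bandwidths near Silverman's, we obtain asymptotically exact $p$-values. The transition takes place within a bounded number of dimensions (Theorem 4 and Corollary 2).

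The mechanism is as follows. In an $s$-dimensional subspace, the expected total kernel weight at the query is about $n^{4/s}$ times a factor exponential in $s$. When that factor decays, it takes over at $s\asymp\sqrt{\ln n}$. One unusually close object can then outweigh the rest of its class. This may be exponentially rare in a given subspace, but the miner examines exponentially many.

**Organization:** Section 2 discusses related work. Section 3 defines the model and states the two main theorems, which Sect. 4 proves. Section 5 treats particular distributions and bandwidths, and Sect. 6 concludes.

## 2 Related work

Our question touches subspace explanation, spurious discovery, and high-dimensional density estimation.

Duan et al. [7] study the complexity of contrast subspace mining and give pruning algorithms. They do not analyze the sampling behavior of the score. In the related problem of outlying aspect mining [6], Vinh et al. [14] require the *average* score on uniform data to be independent of the dimensionality. Samariya et al. [11] argue that this requirement is insufficient. We study the *maximum* score, which is what a miner reports.

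Zimek et al. [15] warn of data-snooping bias in subspace outlier detection. Precise results on spurious discovery exist for correlations [8] and for projection pursuit [2]. We know of no earlier threshold or limit law for kernel likelihood ratios maximized over subspaces.

The sample size needed by a single density estimate is studied in [9, 12, 13]. The work closest to ours is that of Biroli and Mézard [3], who treat one full-space kernel estimate with fixed bandwidth and $\ln n$ proportional to $d$. Using the random energy model [1, 5], they find a transition between an estimate governed by its mean and one governed by the nearest objects. Merger and Goldt [10] give a local version.

We borrow this picture. The function $g$ below expresses it, and Lemma 4 is a version that holds for vanishing bandwidths and in all large subspaces simultaneously. Our threshold is a different phenomenon, on the scale $\ln n\asymp d^2$. For uniform data it occurs while every subspace named in advance is still estimated accurately.

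## 3 Problem formulation and analysis

### 3.1 Problem definition

Let $f$ be a probability density on $\mathbb R$ with bounded variation, finite fourth moment, and variance $\sigma^2$. In particular, $f$ is bounded. In the *null model*, all coordinates of the query $q\in\mathbb R^d$ and of the objects in $O_+$ and $O_-$ are independent with density $f$. We take $|O_+|=n\to\infty$, $|O_-|=n^{1+o(1)}$, and $d=d(n)$. "With high probability" (w.h.p.) means with probability tending to 1.

A *subspace* is a non-empty set $S\subseteq\{1,\dots,d\}$, and we always write $s=|S|$. For $O\in\{O_+,O_-\}$, let $\sigma_S^2$ be the average sample variance of $O$ over the dimensions in $S$. Put

$$
L_S(q\mid O)=\frac{1}{|O|(\sqrt{2\pi}\,b\sigma_S\ell_s)^s}\sum_{o\in O}\exp\left(\frac{-dist_S(q,o)^2}{2(b\sigma_S\ell_s)^2}\right),\qquad \ell_s=\left(\frac{4}{(s+2)|O|}\right)^{\frac1{s+4}},\tag{1}
$$

where $dist_S$ is the Euclidean distance in $S$. The *bandwidth factor* $b>0$ is fixed. The value $b=1$ is Silverman's rule [13] and is the default in [7].

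The *likelihood contrast* is $LC_S=L_S(q\mid O_+)/L_S(q\mid O_-)$. Given a fixed $\delta\ge0$, call $S$ *feasible* if $L_S(q\mid O_+)\ge\delta$. The miner reports the $k$ feasible subspaces of largest contrast. Let $LC^*$ be the maximum of 1 and the contrasts of all feasible subspaces. In the null model, the true likelihood ratio is 1 in every subspace.

### 3.2 The threshold constant

Let $X$ have density $f$, and set

$$A=\sqrt{2\pi}\,b\sigma,\qquad Y=-2\ln\big(Af(X)\big).$$

The variable $Y$ is integrable, because $f$ is bounded and $\ln(1/f(x))\le|x|+e^{-|x|}/f(x)$. For $t,z\in\mathbb R^2$, define

$$
\psi(t)=\mathbb E\ln(1+e^{t_1+t_2Y}),\qquad H(z)=\inf_t\{\psi(t)-t\cdot z\},\qquad \mathcal K=\{z:H(z)\ge0\}.\tag{2}
$$

The function $H$ is upper semicontinuous and at most $\ln2$. For $\lambda>0$ and $z=(\beta,y)$ with $\beta>0$, define

$$
\rho=\frac y\beta-\frac{8\lambda}{\beta^2},\qquad v_0=-2\ln A-\frac{8\lambda}{\beta^2},\qquad u=\exp\left(\rho-1-\frac{2H(z)}\beta\right),\tag{3}
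$$

where $u$ is used only for $z\in\mathcal K$. Let $v=v_0$ if $\delta>0$, and $v=+\infty$ if $\delta=0$. Let $g(\rho)=\rho$ for $\rho\le1$, and $g(\rho)=e^{\rho-1}$ for $\rho\ge1$. Note that $g(\rho)\le e^{\rho-1}$ always. Finally, put

$$
\Lambda(\lambda)=\sup\left\{\tfrac\beta2\big(g(\rho)-u\big):z\in\mathcal K,\ \beta>0,\ u<\min(g(\rho),v)\right\},\qquad
\lambda^*=\sup\{\lambda>0:\Lambda(\lambda)>0\},\tag{4}
$$

with $\sup\emptyset=0$.

Informally, about $e^{dH(z)}$ subspaces have "type" $z$, and their dimensionality is $s\approx\beta d$. Their kernel sums are typically about $e^{-sg(\rho)/2}$. The largest single term among all these sums is about $e^{-su/2}$.

### 3.3 Main results

**Theorem 1** (Sharp threshold) *In the null model:*

*(a) If $\liminf\ln n/d^2>\lambda^*$, then for every $\varepsilon>0$, w.h.p. every feasible subspace has $|\ln LC_S|<\varepsilon$.*

*(b) If $\limsup\ln n/d^2<\lambda^*$, then for every fixed $k$ there is $\kappa>0$ such that w.h.p. at least $k$ feasible subspaces have $LC_S\ge e^{\kappa d}$.*

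*(c) The constant $\lambda^*$ is finite. It is positive if and only if $\Pr(Af(X)<1)>0$ and either $\delta=0$ or $A<1$.*

**Theorem 2** (Exact exponent) *In the null model, suppose $\ln n/d^2\to\lambda\in(0,\infty)$. If $\delta>0$, suppose also that $\Lambda$ is continuous at $\lambda$, which excludes at most countably many values. Then $d^{-1}\ln LC^*\to\Lambda(\lambda)$ in probability.*

The score and feasibility of $S$ depend only on the dimensions in $S$, and the two classes may be exchanged in the model. So Theorem 1(b) has an immediate consequence for data that do contain a signal.

**Corollary 1** *Under the hypothesis of Theorem 1(b), append any further dimensions with arbitrary distributions. For fixed $k$, w.h.p. all top-$k$ subspaces have contrast $e^{\Omega(d)}$, whichever class is the target.*

## 4 Proofs of the main results

We regard $q$ as the beginning of an infinite i.i.d. sequence, and fix that sequence outside a null set. All probabilities then refer to $O_+$ and $O_-$. The unconditional statements follow by dominated convergence.

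### 4.1 Counting subspaces

Let $Y_i=-2\ln(Af(q_i))$. The *type* of a set $S$ is $z_S=d^{-1}(s,\sum_{i\in S}Y_i)$.

**Lemma 1** *For closed $F$ and open $U$,*

$$\limsup_d\tfrac1d\ln\#\{S:z_S\in F\}\le\sup_FH,\qquad \liminf_d\tfrac1d\ln\#\{S:z_S\in U\}\ge\sup_UH.$$

*The set $\mathcal K$ is the set of limit points of types as $d\to\infty$. It is compact, and its points satisfy $0\le\beta\le1$ and $|y|\le\mathbb E|Y|$. For $z\in\mathcal K$ and $0<\theta<1$,*

$$H(\theta z)\ge\theta H(z)+\theta\beta\ln(1/\theta).\tag{5}$$

*Proof* We use the Gärtner–Ellis theorem [4, Theorem 2.3.6]. It says that if $d^{-1}\ln\mathbb Ee^{d\,t\cdot Z_d}$ converges for all $t$ to a finite differentiable function, then $Z_d$ satisfies the large deviation principle whose rate is the Legendre transform of that function.

Let $Z_d$ be the type of a uniformly random subset, with the empty set allowed. Then

$$\tfrac1d\ln\mathbb Ee^{d\,t\cdot Z_d}=\tfrac1d\sum_{i\le d}\ln(1+e^{t_1+t_2Y_i})-\ln2\to\psi(t)-\ln2.$$

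The limit holds for rational $t$ by the strong law, and then for all $t$ by convexity. Since $Y$ is integrable, $\psi$ is finite and differentiable. The two bounds follow.

If $H(z)>-\infty$, the lower bound shows that $z$ is a limit point of types. If $z$ is a limit point, the upper bound and semicontinuity give $H(z)\ge0$. This identifies $\mathcal K$, and the strong law gives $|y|\le\mathbb E|Y|$.

Finally, $\ln(1+w)\ge\theta\ln(1+w/\theta)$ for $w\ge0$. Hence $\psi(t)\ge\theta\psi(t_1+\ln(1/\theta),t_2)$, which gives (5). □

We call the substitution $(z,\lambda)\mapsto(\theta z,\theta^2\lambda)$ *thinning*. It preserves $\rho$ and $v$, and by (5) it multiplies $u$ by at most $\theta^2$. Also, $\Lambda$ is finite, since $\rho\le y^2/(32\lambda)$. Thus $\Lambda(\lambda)/\sqrt\lambda$ is non-increasing. In particular, $\Lambda>0$ on $(0,\lambda^*)$, and $\Lambda$ has at most countably many discontinuities.

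*Proof of Theorem 1(c)* If $\Lambda(\lambda)>0$, some $z\in\mathcal K$ has $\rho>0$ and $v>0$. The first inequality gives $8\lambda<\beta y\le\mathbb E|Y|$. It also gives $y>0$, so $\Pr(Y>0)>0$. The second gives $\delta=0$ or $A<1$.

Conversely, assume these conditions. Let $z$ be the limit of the types of the sets $\{i\le d:Y_i>0\}$. For small $\lambda$ it has $\rho>0$ and $v>0$. Thinning with small $\theta$ makes $u<\min(g(\rho),v)$. □

### 4.2 Kernel sums

In this subsection we consider one class and write $n$ for its size. We assume $d\to\infty$ and $n\ge d^{7d}$. Put $h_s=b\sigma\ell_s=O(d^{-6})$ and

$$R_S(o)=\frac{dist_S(q,o)^2}{2h_s^2},\quad W_S=\sum_oe^{-R_S(o)},\quad V_s=n(\sqrt{2\pi}h_s)^s,\quad M_S=V_s\prod_{i\in S}f(q_i).$$

Write $m_S=-\ln M_S$ and $\rho_S=2m_S/s$. Then

$$m_S=\frac12\sum_{i\in S}Y_i-\frac{4\ln n}{s+4}+\frac s{s+4}\ln\frac{s+2}4.\tag{6}$$

*Removing the random scale.* By Chebyshev's inequality and a union bound over dimensions, w.h.p. $\sigma_S/\sigma=1+O(n^{-1/3})$ for all $S$. Replacing $\sigma$ by $\sigma_S$ therefore changes $V_s$, and every term of $W_S$ with $R_S\le n^{1/4}$, by a factor $1+o(1)$. With either scale, the other terms total at most $ne^{-n^{1/4}/2}\le e^{-d^2}$. Thus $L_S=(1+o(1))W_S/V_s$ uniformly over subspaces with $W_S\ge e^{-O(d)}$. This lower bound on $W_S$ holds in every application below.

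*Local flatness.* Let $r=d^{-4}$ and $\omega_i=\sup_{|x-q_i|\le r}|f(x)/f(q_i)-1|$. The mean of $\omega_i$ over $q_i$ is at most $2r$ times the total variation of $f$. So $\sum_{i\le d}\omega_i>1/d$ has probability $O(d^{-2})$. By the Borel–Cantelli lemma, we may assume $\sum_{i\le d}\omega_i\le1/d$ for all large $d$.

Let $\mu_S(dx)=n\Pr(R_S(o)\in dx)$, and let $G_s$ be a gamma variable of shape $s/2$ and scale 1. The ball $\{R_S\le x\}$ in $\mathbb R^S$ has volume $(\sqrt{2\pi}h_s)^sx^{s/2}/\Gamma(s/2+1)$. Its radius is below $r$ when $x\le d^2$. Hence

$$
e^{-x}\mu_S(dx)=\big(1+O(\tfrac1d)\big)M_S\Pr(G_s\in dx)\ \text{ on }[0,d^2],\qquad \int_{d^2}^\infty e^{-x}\mu_S(dx)\le M_Se^{-d^2/3}.\tag{7}
$$

The second estimate uses $\prod_{i\in S}\|f\|_\infty/f(q_i)\le e^{O(d)}$ and $\Pr(G_s>d^2)\le2^{s/2}e^{-d^2/2}$. By Stirling's formula, for $0<as/2\le d^2$,

$$
\frac1d\le\frac{\mu_S[0,as/2]}{\exp\big(\frac s2(1+\ln a-\rho_S)\big)}\le2.\tag{8}
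$$

The *weight* of $o$ in $S$ is $w_S(o)=e^{-R_S(o)}/M_S$. Call $o$ *heavy* in $S$ if $w_S(o)>d^{-3}$. Equivalently, $R_S(o)<\tau_S$, where $\tau_S=m_S+3\ln d$.

**Lemma 2** *W.h.p., uniformly over all subspaces,*

$$W_S/M_S=\Pr(G_s\ge\tau_S)+\sum_{o\text{ heavy in }S}w_S(o)+o(1).$$

*Proof* The contributions of non-heavy objects are independent variables in $[0,d^{-3}]$. By (7), their sum has mean $\Pr(G_s\ge\tau_S)+O(1/d)$, and hence variance at most $2d^{-3}$. By Bernstein's inequality, a deviation of $d^{-1/2}$ has probability at most $2e^{-d^2/5}$. Take a union bound over $S$. □

The next lemma shows that an object close to $q$ in one subspace is rarely close in another of at least the same size.

**Lemma 3** *Let $B_S=\{x\in\mathbb R^d:dist_S(q,x)<r_S\}$, with arbitrary radii $0\le r_S\le r$. For a random object $o$, uniformly in $S$,*

$$\sum_{S'\ne S,\ |S'|\ge|S|}\Pr(o\in B_S\cap B_{S'})=O(d^{-2})\Pr(o\in B_S).$$

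*Proof* Put $j=|S'\setminus S|$. Then $j\ge1$ and $|S\setminus S'|\le j$, so there are at most $(d+1)^{2j}$ choices of $S'$. By independence of the coordinates, each term is at most $(2r\|f\|_\infty)^j\Pr(o\in B_S)$. Sum over $j$. □

### 4.3 The critical scale

Assume now that $\ln n/d^2\to\lambda\in(0,\infty)$. Let

$$\beta_0=\min\{1/2,\ \lambda/(1+\mathbb E|Y|)\},\qquad\mathcal K_0=\mathcal K\cap\{\beta\ge\beta_0\}.$$

Call $S$ *large* if $s\ge\beta_0d$, and *small* otherwise.

For small $S$, (6) gives $m_S\le-d$. Then $\tau_S<0$, so Lemma 2 gives $L_S(q\mid O_\pm)=(1+o(1))\prod_{i\in S}f(q_i)$. Thus w.h.p. all small subspaces have $LC_S=1+o(1)$.

For large $S$, (6) gives $\rho_S=\rho(z_S)+o(1)$ in both classes, and these numbers are bounded. Let $u_S=(2/s)\min_oR_S(o)$. A superscript $\pm$ indicates the class.

**Lemma 4** *In each class, w.h.p. and uniformly over large $S$,*

$$u_S\le e^{\rho_S-1}+o(1),\qquad \ln W_S=-\tfrac s2\min\big(g(\rho_S),u_S\big)+o(d).$$

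*Proof* Fix $\varepsilon>0$. By (8), $\Pr(u_S>e^{\rho_S-1+\varepsilon})\le\exp(-e^{\varepsilon s/2}/d)$. A union bound proves the first claim.

For the lower bound on $W_S$, note that $W_S\ge e^{-su_S/2}$. If $\rho_S\le1-\varepsilon$, then $\Pr(G_s\ge\tau_S)\to1$, and Lemma 2 also gives $W_S\ge M_S/2=\frac12e^{-sg(\rho_S)/2}$. If $\rho_S>1-\varepsilon$, the first claim gives $u_S\le g(\rho_S)+\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, the lower bound follows.

For the upper bound, write $g=g(\rho_S)$ and $a=sg/2$, and put $Q=\sum_o\min(1,e^{a-R_S(o)})$. Then

$$W_S\le Q\max(e^{-a},e^{-su_S/2}).$$

By (8) and $g\le e^{\rho_S-1}$, the objects with $R_S<a$ contribute at most 2 to $\mathbb EQ$. By (7), the others contribute at most $2e^aM_S\Pr(G_s\ge a)+o(1)$. If $\rho_S\le1$, then $e^aM_S=1$. If $\rho_S>1$, Chernoff's bound gives

$$\Pr(G_s\ge a)\le(ge^{1-g})^{s/2}=e^{-a}/M_S.$$

So $\mathbb EQ\le5$ in both cases. The summands of $Q$ are independent and lie in $[0,1]$, so $\Pr(Q\ge d)\le e^{5(e-1)-d}$. A union bound over the $2^d$ subsets finishes the proof. □

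Write $g_S=g(\rho(z_S))$. Since $\ln V_s=-sv_0(z_S)/2+o(d)$, w.h.p. all large subspaces satisfy

$$\ln L_S(q\mid O_\pm)=\tfrac s2\big(v_0(z_S)-\min(g_S,u_S^\pm)\big)+o(d).\tag{9}$$

**Lemma 5** *Fix $\varepsilon>0$.*

*(i) W.h.p., for every large $S$ there is $z\in\mathcal K_0$ with $|z_S-z|<\varepsilon$ and $u_S^+,u_S^-\ge e^{-\varepsilon}u(z)$.*

*(ii) Fix $k$ and $z\in\mathcal K$ with $\beta>\beta_0$. W.h.p. there are $k$ large subspaces with $|z_S-z|<\varepsilon$, $u_S^+\le e^\varepsilon u(z)$, and $u_S^-\ge e^{\rho(z)-1-\varepsilon}$.*

*Proof* By (3), $\frac\beta2(1+\ln u(z)-\rho(z))=-H(z)$.

(i) Take a sufficiently small open ball about $z\in\mathcal K_0$. For subspaces with type in this ball, (8) gives

$$\Pr\big(u_S^\pm<e^{-\varepsilon}u(z)\big)\le e^{-d(H(z)+\beta\varepsilon/3)}.$$

By Lemma 1 and semicontinuity, there are at most $e^{d(H(z)+\beta\varepsilon/4)}$ such subspaces. So w.h.p. none violates the claim. Finitely many of these balls cover $\mathcal K_0$. For large $d$ they contain the types of all large subspaces, because all limit points of those types lie in $\mathcal K_0$.

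(ii) Take a sufficiently small open ball $U$ about $z$, and put $H_U=\sup_UH$. Then $H_U\ge H(z)$, and $H_U>0$ by (5). By Lemma 1 and the pigeonhole principle, there is a family $\mathcal F$ of at least $e^{d(H_U-o(1))}$ subspaces of equal size with types in $U$.

For $S\in\mathcal F$, let $B_S=\{R_S<e^\varepsilon u(z)s/2\}$, and let $p_S$ be its probability. By (8), $np_S\ge e^{-d(H(z)-\beta\varepsilon/3)}$. Delete from each $B_S$ its intersections with the others. By Lemma 3, the resulting disjoint cells have probabilities at least $p_S/2$.

The number of cells occupied by $O_+$ has mean at least $\frac13\sum_{S\in\mathcal F}\min(1,np_S)$, which tends to infinity. Its variance is at most its mean, since $(1-p-p')^n\le(1-p)^n(1-p')^n$. So w.h.p. at least $k$ cells are occupied. Select $k$ of them without looking at $O_-$. By (8), each selected subspace violates the condition on $u_S^-$ with probability at most $e^{-\beta\varepsilon d/3}$. □

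*Proof of Theorem 2* Take $z\in\mathcal K$ with $\beta>0$ and $u<\min(g(\rho),v)$. Then $\rho>0$, which forces $\beta>\beta_0$. For small $\varepsilon$, (9) shows that the $k$ subspaces of Lemma 5(ii) are feasible and satisfy

$$d^{-1}\ln LC_S\ge\tfrac\beta2(g(\rho)-u)-O(\varepsilon).$$

This proves the lower bound. It needs no continuity, and it holds for $k$ subspaces at once.

For the upper bound, fix $\eta>0$ and consider a feasible $S$ with $\ln LC_S>\eta d$. Such an $S$ is large. By (9) it satisfies

$$u_S^+<g_S,\qquad u_S^+\le v(z_S)+o(1),\qquad \ln LC_S\le\tfrac s2(g_S-u_S^+)+o(d).$$

The point $z$ from Lemma 5(i) therefore has $u\le v+O(\varepsilon)$, and

$$d^{-1}\ln LC_S\le\tfrac\beta2(g(\rho)-u)+O(\varepsilon).$$

If $\delta=0$, the right side is at most $\Lambda(\lambda)+O(\varepsilon)$. If $\delta>0$, fix $\theta<1$. Since $u$ is bounded away from 0 on $\mathcal K_0$, we have $\theta^2u<v$ for small $\varepsilon$. Thinning then bounds the right side by $\Lambda(\theta^2\lambda)/\theta+O(\varepsilon)$. Let $\varepsilon\to0$, then $\theta\to1$ and $\eta\to0$. □

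*Proof of Theorem 1(a)* Adding dimensions changes no existing score. So we may assume $\ln n/d^2\to\lambda\in(\lambda^*,\infty)$.

The function $u-\min(g(\rho),v)$ is positive on $\mathcal K_0$. Otherwise thinning would give $\Lambda(\theta^2\lambda)>0$ for all $\theta<1$, contradicting $\lambda>\lambda^*$. Being lower semicontinuous, the function is at least some $4\gamma>0$. By Lemma 5(i), w.h.p. every large $S$ has

$$u_S^\pm\ge\min(g_S,v(z_S))+3\gamma.$$

If $g_S>v(z_S)+\gamma$, then (9) shows that $S$ is not feasible. So every feasible large $S$ has $u_S^\pm\ge g_S+2\gamma$. The first claim of Lemma 4 then gives $e^{\rho_S-1}-g(\rho_S)\ge\gamma$, which forces $\rho_S\le1-\gamma$.

It follows that $\Pr(G_s\ge\tau_S)\to1$. Also $u_S^\pm\ge\rho_S+\gamma$, so no object is heavy in $S$. By Lemma 2, both likelihoods equal $(1+o(1))\prod_{i\in S}f(q_i)$. Small subspaces were treated above. □

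### 4.4 Smaller samples

For smaller $n$ the bandwidth need not vanish, so we argue directly.

**Lemma 6** *If $\lambda^*>0$, there are $\lambda_0,\kappa_0>0$ such that w.h.p. $LC^*\ge e^{\kappa_0d}$ whenever $n\to\infty$ and $\ln n\le\lambda_0d^2$.*

*Proof* The density $f$ is continuous outside a countable set. By Theorem 1(c), there are therefore a compact interval $J$ of positive length and constants $f_0>0$ and $\gamma_0<1$ such that $f_0\le f\le\gamma_0/A$ on a neighborhood of $J$. Define

$$\varphi(x,\ell)=\ell^{-1}\,\mathbb E\exp\big(-(X-x)^2/(2b^2\sigma^2\ell^2)\big).$$

This is $A$ times a Gaussian smoothing of $f$. It is continuous, and $\varphi(x,1)<1$. Hence there are $\gamma<1$ and $0<\eta<1/8$ such that

$$\varphi(x,\ell)\le\gamma\qquad\text{for }x\in J,\ \ \ell\in(0,\eta]\cup[1-\eta,1+\eta].$$

Fix $0<\varepsilon<\eta/2$ so small that $\gamma e^{6\varepsilon}<1$ and $f\ge f_0$ within distance $\varepsilon b\sigma$ of $J$. If $\delta>0$, require also $Ae^{3\varepsilon}<1$, which Theorem 1(c) permits.

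For some constant $p>0$, at least $pd$ dimensions have $q_i\in J$. Given $s$, call $o\in O_+$ *close* in such a dimension if $|o_i-q_i|\le\varepsilon b\sigma\ell_s$. This has probability at least $c\ell_s$, where $c=2\varepsilon b\sigma f_0$. Put $K=\lceil3/c\rceil$ and $\beta_1=p/K$. For $s\le\beta_1d$, we can form $s$ disjoint blocks of $K$ such dimensions.

*Case 1: $\ln n\le\eta\beta_1d/2$.* Take $s=\lfloor\beta_1d\rfloor$. Then $1-\eta\le\ell_s\le1$ in both classes. A fixed object is close in at least $3s\ell_s\ge2s$ dimensions on average, and hence w.h.p. in at least $s$.

*Case 2: $\ln n>\eta\beta_1d/2$.* Take $s=\lfloor\beta_2d\rfloor$, where the constant $\beta_2\le\beta_1$ is so small that $\ell_s\le\eta/2$ in both classes. An object is close somewhere in a given block with probability at least $1-e^{-3\ell_s}\ge2\ell_s$. Since $n(2\ell_s)^s\ge2^s\cdot4/(s+2)\to\infty$, w.h.p. some object is close in every block.

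In either case we obtain a subspace $S$ of size $s$, independent of $O_-$, and an object of $O_+$ that is close in all its dimensions. The choice $\lambda_0=\varepsilon\beta_2^2/5$ ensures $n\ell_s^s\le e^{4\ln n/s}\le e^{\varepsilon s}$.

The average absolute error of the $d$ sample variances tends to 0 in mean. So w.h.p. $|\sigma_S/\sigma-1|\le\varepsilon$ in both classes, for all subspaces of size $s$. Keeping only the close object in (1) gives

$$L_S(q\mid O_+)\ge A^{-s}e^{-3\varepsilon s},$$

so $S$ is feasible.

To bound $L_S(q\mid O_-)$ from above, replace $\sigma_S$ by $(1+\varepsilon)\sigma$ in the exponent and by $(1-\varepsilon)\sigma$ in the prefactor. Given $O_+$, the result has mean at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac\gamma A\big)^s$. By Markov's inequality, w.h.p. $L_S(q\mid O_-)\le A^{-s}\gamma^se^{3\varepsilon s}$. Thus $LC_S\ge(\gamma e^{6\varepsilon})^{-s}$. □

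*Proof of Theorem 1(b)* For those $n$ with $\ln n\le\lambda_0\lfloor d/k\rfloor^2$, apply Lemma 6 to $k$ disjoint groups of dimensions.

For the remaining $n$, we have $d=O(\sqrt{\ln n})$. Fix $\lambda$ strictly between $\limsup\ln n/d^2$ and $\lambda^*$. Keep only the first $d'=\lfloor\sqrt{\ln n/\lambda}\rfloor$ dimensions. Then $d'\le d$, $d'=\Omega(d)$, and $\Lambda(\lambda)>0$. The lower bound in the proof of Theorem 2 supplies the $k$ subspaces. □

## 5 Evaluation on reference distributions

This section is analytical. Its decimals are numerical evaluations of the stated formulas, and we report no experiments.

### 5.1 Values of the threshold

Let $b_c=\sqrt{6/\pi}\approx1.382$. For the uniform density on $[0,1]$, we have $A=b/b_c$, and $Y$ is the constant $\rho_0=2\ln(b_c/b)$. Hence $\mathcal K=\{(\beta,\rho_0\beta):0\le\beta\le1\}$, and on this set $H$ is the binary entropy $\mathsf h(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$.

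Suppose $b_c/\sqrt e<b<b_c$, that is, $0<\rho_0<1$. Then $g(\rho)=\rho=v_0$, so $\delta$ plays no role in (4). Let $\xi(\beta)\in(0,1]$ solve $\xi-1-\ln\xi=2\mathsf h(\beta)/\beta$. The condition $u<\rho$ is equivalent to $\rho>\xi(\beta)$. Therefore

$$\lambda^*=\frac18\max_{0<\beta\le1}\beta^2\big(\rho_0-\xi(\beta)\big).$$

For $b=1$, the maximum is near $\beta=0.86$, where $\xi\approx0.170$. This gives $\lambda^*\approx0.0441$, a critical dimensionality of about $4.76\sqrt{\ln n}$.

For Gaussian data with $b=1$ and $\delta=0$, the variable $Y$ is chi-squared with one degree of freedom. The proof of Theorem 1(c) gives $\lambda^*\le1/8$. The inequality $\ln(1+e^x)\ge\beta x+\mathsf h(\beta)$ gives $H(\beta,\beta)\ge\mathsf h(\beta)$. Taking $\beta=0.9$, where $\xi<0.224$, yields $\lambda^*>0.078$.

In the six data sets of [7], the ratio $d/\sqrt{\ln(\#\text{objects})}$ ranges from 3.1 to 7.2. The smallest value belongs to PID, the one data set singled out there as lacking a sizable group of objects with strong contrasts in both directions. This agreement is only suggestive, since those samples are small and do not follow our model.

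### 5.2 Sensitivity to the bandwidth

The experiments of [7] vary $b$ from 0.6 to 1.4. A phase transition lies just inside this range.

**Theorem 3** *In the null model:*

*(a) Suppose $\{f>0\}$ is an interval, $b<b_c$, and either $\delta=0$ or $A<1$. Then $\lambda^*>0$.*

*Now let $f$ be uniform on $[0,1]$, $d\to\infty$, and $n\ge d^{8d}$.*

*(b) If $b\ge b_c$, then $\max_S|\ln LC_S|\to0$ in probability.*

*(c) If $b>b_c/\sqrt e$, then $LC_S\to1$ in probability for every deterministic sequence of subspaces $S$.*

*Proof* (a) Let $m$ be the essential infimum of $f(X)$. By Theorem 1(c), it suffices to prove $m^2\sigma^2\le1/12$, for then $Am\le b/b_c<1$. We may assume $m>0$, so that the interval is bounded. The product $m\sigma$ is affine invariant, so take the interval to be $[-\frac12,\frac12]$. Then $m\le1$ and

$$m^2\sigma^2\le m^2\,\mathbb EX^2\le m^2\left(\frac m{12}+\frac{1-m}4\right)=\frac{m^2(3-2m)}{12}\le\frac1{12}.$$

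(b) Both classes satisfy the assumptions of Sect. 4.2, and (6) gives $\tau_S\le\rho_0s/2-20\ln d$. Here $\rho_0\le0$, so $\tau_S<0$ for all $S$. Apply Lemma 2.

(c) Here $\rho_0<1$. By the same bound, either $\tau_S\le0$, or $s\ge40\ln d$ and $\tau_S\le\rho_0s/2$. Thus $\Pr(G_s<\tau_S)\to0$. By (7), the total weight of heavy objects has mean at most $2\Pr(G_s<\tau_S)$. Apply Markov's inequality and Lemma 2. □

Part (c) includes $b=1$. So, for uniform data, the need for $e^{\Theta(d^2)}$ objects is caused by the search over subspaces.

Theorems 1(c) and 3(a) also show that the protection offered by $\delta$ depends on the units of measurement. Take $b=1$ and a density that is positive exactly on an interval. A fixed $\delta>0$ then makes $\lambda^*$ vanish if and only if $\sigma\ge1/\sqrt{2\pi}$.

### 5.3 The null distribution of the top contrasts

For uniform data, $M_S=V_s$. Using the values of $V_s$ for $O_+$, and writing $a_+=\max(a,0)$, define

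$$\Phi(x)=\sum_{s=1}^d\binom ds\frac{V_s}{\Gamma(s/2+1)}\left(\ln\frac1{xV_s}\right)_+^{s/2}.\tag{10}$$

**Theorem 4** (Poisson law) *Let $f$ be uniform on $[0,1]$, $b_c/\sqrt e<b<b_c$, $\delta\le1$, and $\ln n/d^2\to\lambda\in(0,\infty)$. Let $x_n\ge x_0$ for a constant $x_0>0$. If $\Phi(x_n)\to\nu<\infty$, the number $N$ of feasible subspaces with $LC_S>1+x_n$ converges in distribution to a Poisson variable of mean $\nu$. Whether or not $\Phi(x_n)$ converges,*

$$\Pr(LC^*>1+x_n)=1-e^{-\Phi(x_n)}+o(1).$$

*Proof* Assume first that $\Phi(x_n)\to\nu$. Let $Z(x)$ count the pairs $(S,o)$ with $o\in O_+$ and $w_S(o)>x$. By local flatness, $f=1$ within distance $r$ of each $q_i$. Hence $\mathbb EZ(x)=\Phi(x)$ for $x\ge x_0/(2d)$.

*Step 1: $Z(x_n)$ is asymptotically Poisson.* By Lemma 3, w.h.p. no object occurs in two of the counted pairs. By the same lemma and inclusion–exclusion, the number of objects occurring in some pair is binomial with mean $(1+o(1))\Phi(x_n)$.

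*Step 2: $\Phi$ varies at most polynomially.* We claim that, for a constant $C$ and large $d$,

$$\Phi(x/t)\le t^C\Phi(x)+e^{-d}\qquad(x\ge x_0,\ 1\le t\le2d).\tag{11}$$

A nonzero term of $\Phi(x/t)$ has $V_s<2d/x_0$, so $s\ge\beta_0d$. Put $a=\ln(1/(xV_s))$ and fix a small $\eta>0$. If $a\ge\eta s$, the ratio of this term to the corresponding term of $\Phi(x)$ is

$$(1+\ln t/a)^{s/2}\le t^{1/(2\eta)}.$$

Otherwise $a+\ln t\le2\eta s$. All terms of this second kind total at most $2^d(2d/x_0)(4e\eta)^{\beta_0d/2}$, which is below $e^{-d}$ for small $\eta$. This proves (11).

*Step 3: a large contrast comes from one object.* Only large subspaces can have heavy objects, and $\tau_S\le\rho_0s/2$ with $\rho_0<1$. So, in either class, the expected number of objects heavy in a given large $S$ is at most

$$2d^3\Pr(G_s<\rho_0s/2)\le e^{-cd}$$

for some $c>0$. The probability that some subspace has more than $d$ heavy objects in $O_+$ is then at most $2^de^{-cd^2}$.

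Consider the pairs $(S,o)$ counted by $Z(x_n/(2d))$ for which $S$ has another heavy object in either class. By independence of the objects and (11), their expected number is at most $2e^{-cd}\Phi(x_n/(2d))\to0$. So w.h.p. there are none.

Let $\Sigma_S^\pm$ be the total weight of the heavy objects of $O_\pm$ in $S$. Lemma 2 gives, uniformly in $S$,

$$L_S(q\mid O_\pm)=(1+o(1))(1+\Sigma_S^\pm).$$

If $LC_S>1+x_n$, then $\Sigma_S^+>x_n/2$, so some $o\in O_+$ has $w_S(o)>x_n/(2d)$. Conversely, whenever such an $o$ exists, it is the only heavy object in $S$. Both $LC_S$ and $L_S(q\mid O_+)$ then equal $(1+o(1))(1+w_S(o))$.

*Step 4: conclusion.* Fix $t>1$. Since $\delta\le1$, Step 3 shows that w.h.p. $Z(tx_n)\le N\le Z(x_n/t)$. The variable $Z(x_n)$ lies between the same bounds. By (11),

$$\mathbb E[Z(x_n/t)-Z(tx_n)]\le(t^{2C}-1)\nu+o(1).$$

Letting $t\downarrow1$ shows that w.h.p. $N=Z(x_n)$. Step 1 gives the Poisson law.

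The last assertion follows by passing to subsequences. If $\Phi(x_n)\to\infty$, use the continuity of $\Phi$ to raise $x_n$ until $\Phi$ equals an arbitrarily large constant. □

**Corollary 2** (Bounded transition window) *For $f$, $b$, and $\delta$ as in Theorem 4, there are integers $d_n\sim\sqrt{\ln n/\lambda^*}$ with the following property. For every $\varepsilon>0$ there is a constant $j$ such that, for large $n$, $\Pr(LC^*>2)$ is below $\varepsilon$ at $d=d_n-j$ and above $1-\varepsilon$ at $d=d_n+j$.*

*Proof* The numbers $V_s$ do not depend on $d$, so $\Phi(1)$ is non-decreasing in $d$. Let $d_n$ be the least $d$ with $\Phi(1)\ge1$. Theorems 1 and 4 give $d_n\sim\sqrt{\ln n/\lambda^*}$.

For $d=d_n+O(1)$, every nonzero term of $\Phi(1)$ has $s\ge\beta_0d$. Passing from $d$ to $d+1$ multiplies such a term by $(d+1)/(d+1-s)\ge1+\beta_0/2$. Thus $\Phi(1)$ is at most $(1+\beta_0/2)^{1-j}$ at $d_n-j$, and at least $(1+\beta_0/2)^j$ at $d_n+j$. Apply Theorem 4. □

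## 6 Conclusions

We determined when contrast subspace mining, with the Gaussian kernel and a fixed multiple of Silverman's bandwidth, finds strong explanations in i.i.d. noise. The boundary is $\ln n=\lambda^*d^2$. Below it, a query has exponentially strong contrast subspaces for both classes, so a mined contrast cannot be read on the usual scale for Bayes factors. For uniform data at the critical scale, (10) provides an asymptotically exact calibration.

Our results are asymptotic and assume independent noise dimensions. Dependent dimensions, finite-sample error bounds for (10), the exact exponent when $\ln n=o(d^2)$, and other kernels remain open.
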